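# ALMOST SURE CONVERGENCE OF RANDOM RELAXATION FROM EVERY INITIAL VECTOR, FOR UNIFORMLY COUPLED ISOTONE LIPSCHITZ MAPS

Claude

*Autonomous unpublished manuscript*

## Introduction -

MIELLOU's mixed relaxation algorithm for quasi-variational inequalities converges when it starts from a supersolution, because its iterates then decrease. When there are several solutions and the initial vector is arbitrary, relaxation may oscillate for ever. We show that, under a coupling hypothesis, a little randomness in the order of the updates restores convergence from every initial vector.

The first paragraph describes the class of problems. These are isotone Lipschitz maps in finite dimension whose variables are uniformly coupled: irreducibly if no projection acts, and pair by pair if one does.

The second paragraph states the results. Almost surely, the iterates either become monotone after finitely many steps or converge geometrically. On a bounded box they converge to a solution, along a path of finite expected length. No contraction, potential or genericity is assumed, and the solutions may form a continuum. We apply this to the mixed algorithm, under coupling conditions on the operator and the obstacle, and to smooth strictly supermodular games with strongly concave payoffs. An example shows that strict monotonicity cannot replace uniform coupling.

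The last two paragraphs contain the proofs.

## § I - BACKGROUND : definitions ; random relaxation ; the mixed algorithm ; earlier work

Let $n\ge2$. We give $\mathbb R^n$ the componentwise order and the maximum norm $|\cdot|$. We write $x<y$ for $x\le y$, $x\ne y$. The first hypothesis is:

(1.1) $X$ is a product of closed intervals with end points $l_i\le h_i$, possibly infinite. The map $G:X\to\mathbb R^n$ is isotone and $L$-Lipschitz, with $L\ge1$, and $F=\mathrm{Proj}_X\circ G$.

**Definition 1 -**

A vector $x\in X$ is a *subsolution* if $x\le F(x)$, and a *supersolution* if $x\ge F(x)$. The *update* $R_i$ replaces $x_i$ by $F_i(x)$. A *word* $w$ is a finite sequence of updates, and $x^w$ is its result on $x$. We put
$$P(x)=\max_i\,(F_i(x)-x_i)^+,\qquad N(x)=\max_i\,(x_i-F_i(x))^+,\qquad \varrho(x)=|F(x)-x|,$$
$$F_+(x)=x\vee F(x),\qquad F_-(x)=x\wedge F(x).$$

**Definition 2 -**

The map $F$ is *uniformly coupled*, with constant $\alpha\in(0,1]$, if one of the following holds.

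$(1.2)_a$ $G(X)\subset X$, and for all $x\le y$ and every nonempty proper subset $S$ of $\{1,\dots,n\}$,
$$\max_{i\notin S}\,\big(G_i(y)-G_i(x)\big)\ \ge\ \alpha\min_{j\in S}\,(y_j-x_j).$$

$(1.2)_b$ For all $x\le y$ and all $i\ne j$, $\;G_i(y)-G_i(x)\ge\alpha(y_j-x_j)$.

**Remark -** The inequality in $(1.2)_a$ holds if $G_i$ increases with $x_j$ at rate at least $\alpha$ for every arc $j\to i$ of a strongly connected graph. It also holds, for some $\alpha$, if $X$ is compact and $G$ is $C^1$ with an irreducible Jacobian at every point. Indeed $\sum_{i\notin S,\,j\in S}\partial_jG_i$ then has a positive minimum, and one integrates from $x$ to $y$.

**Definition 3 -**

Let $p>0$ and let $s\ge1$ be an integer. A *random relaxation* is a random sequence $(x^t)_{t\ge0}$ in $X$, with $x^0$ given, such that almost surely, for all $t$:

$(1.3)_a$ $\;\mathbb P(x^{t+1}=R_ix^t\mid x^0,\dots,x^t)\ge p$ for every $i$;

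$(1.3)_b$ $\;F_-^{\,s}(x^t)\le x^{t+1}\le F_+^{\,s}(x^t)$, where the exponent denotes iteration;

$(1.3)_c$ if $x^t$ is a subsolution (resp. a supersolution), so is $x^{t+1}$.

**Remark -** The basic example updates one uniformly chosen coordinate at each step. But $p$ may be arbitrarily small, and the other steps may be chosen by an adversary who knows the past. They may be Jacobi steps, Gauss-Seidel sweeps, or simultaneous updates of a block. A step may also be a run of at most $s$ updates with isotone delays in MIELLOU's sense, provided no value from before the run is read.

**The mixed algorithm -**

Let $K=\mathbb R^n_+$ and $f\in\mathbb R^n$. The quasi-variational inequality is:

(1.4) Find $u$ with $0\le u\le\Phi(u)$ and $(\mathcal A(u)-f,\,v-u)\ge0$ whenever $0\le v\le\Phi(u)$.

We suppose:

(1.5) $\Phi:K\to K$ is isotone and Lipschitz. The map $\mathcal A:\mathbb R^n\to\mathbb R^n$ is Lipschitz, and $\mathcal A_i$ is antitone in $u_j$ for $j\ne i$. The number $\theta\ge0$ is such that each $\mathcal A_i(u)+\theta u_i$ increases with $u_i$ at a rate bounded below by a positive constant.

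Every large $\theta$ is suitable. Let $\Psi_i(u)$ be the root $\xi$ of
$$\mathcal A_i(u_1,\dots,u_{i-1},\xi,u_{i+1},\dots,u_n)+\theta(\xi-u_i)=f_i .$$
Fix $r\ge1$, and put $k(m)=m \bmod rn$. The point form of MIELLOU's algorithm, with his parameters $\omega_j$ equal to 1, is
$$u_i^{m+1}=\mathrm{Proj}_{[0,\,\Phi_i(u^{m-k(m)})]}\,\Psi_i(u^m)\ \text{ if } i=h(m),\qquad u_i^{m+1}=u_i^m\ \text{ otherwise.}\tag{1.6}$$
He takes $h$ cyclic and $\mathcal A(u^0)\ge f$.

**Earlier work -**

The convergence theory of chaotic relaxation, begun by CHAZAN and MIRANKER, mostly rests on contraction, on an ordered initial vector (MIELLOU), or on uniqueness of the fixed point (BERTSEKAS). Nonexpansive maps with several fixed points are treated by TSENG, BERTSEKAS and TSITSIKLIS. For monotone nonexpansive maps, BALDAN, GURKE, KÖNIG and WITTBOLD study a damped iteration in random order.

Without such hypotheses one has the theory of monotone dynamical systems. HIRSCH proved that *almost every* bounded orbit of an irreducible cooperative flow approaches the set of equilibria. By SMALE's construction, the exceptional orbits may carry arbitrary dynamics. For smooth strongly monotone maps, even the typical orbit converges only to a cycle (POLÁČIK and TEREŠČÁK). BENAÏM and FAURE obtain convergence results with decreasing step sizes and nondegenerate noise. Here the steps are not damped, and the only noise is the order of the updates.

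In supermodular games, MILGROM and ROBERTS confine adaptive play asymptotically between the extreme equilibria. For *finite* games, FRIEDMAN and MEZZETTI, and KUKUSHKIN, TAKAHASHI and YAMAMORI, construct paths of improvements or best replies to an equilibrium. Random play then reaches one. That argument does not extend to intervals, where an equilibrium may be approached and left infinitely often.

## § II - CONVERGENCE FROM AN ARBITRARY INITIAL VECTOR

Let $\tau\in\mathbb N\cup\{\infty\}$ be the first $t$ at which $x^t$ is a subsolution or a supersolution.

**Theorem -**

*Let $F$ satisfy (1.1) and be uniformly coupled. There are constants $q<1$ and $C$, depending only on $n,L,\alpha,p,s$, such that every random relaxation, from every $x^0\in X$, has the following properties.*

*(i) Almost surely, either $\tau<\infty$ and $(x^t)_{t\ge\tau}$ is monotone, or $x^t$ converges to a fixed point $e$ with $|x^t-e|=O(q^t)$.*

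*(ii) Almost surely, if $(x^t)$ is bounded, it converges to a fixed point of $F$.*

*(iii) If $X$ has finite diameter $\Delta$, then*
$$\mathbb E\sum_{t\ge0}|x^{t+1}-x^t|\le C\Delta,\qquad \mathbb E\sum_{t\ge0}\varrho(x^t)\le C\Delta .$$

The next statement says that, near a nondegenerate interior limit, the algorithm finds an ordered initial vector by itself.

**Proposition 1 -**

*Under the hypotheses of the Theorem, the following holds almost surely. Suppose that $x^t$ tends to an interior point $e$ of $X$, near which $F$ is $C^1$. Let $\lambda$ be the spectral radius of $F'(e)$. If $\lambda\ne1$, then $\tau<\infty$. If $\lambda>1$, then $x^t=e$ for all large $t$.*

Below, "at a positive rate" means at a rate bounded below by a positive constant, on $\mathbb R^n$ for $\mathcal A$ and on $X$ for $\Phi$.

**Proposition 2 -**

*Assume (1.5) and one of the following.*

*(a) $X=[0,\bar u]$ with $\bar u\in K$ and $\mathcal A(\bar u)\ge f\ge\mathcal A(0)$. For each arc $j\to i$ of a strongly connected graph, $\mathcal A_i$ decreases and $\Phi_i$ increases with $u_j$ at a positive rate.*

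*(b) $X=[0,\bar u]$ with $\bar u\in K$ and $\mathcal A(\bar u)\ge f$. For all $j\ne i$, $\mathcal A_i$ decreases and $\Phi_i$ increases with $u_j$ at a positive rate.*

*(c) $\Phi$ is constant and $X=[0,\Phi]$. For all $j\ne i$, $\mathcal A_i$ decreases with $u_j$ at a positive rate.*

*Let the indices $h(m)$ be independent and uniform. Then, for every $r\ge1$ and every $u^0\in X$, the sequence (1.6) has finite expected length and converges almost surely to a solution of (1.4).*

**Proposition 3 -**

*Consider a game in which each of $n$ players chooses $x_i$ in a compact interval. Suppose that the payoffs $U_i$ are $C^2$, with $\partial_i^2U_i<0$ and $\partial_i\partial_jU_i>0$ for $j\ne i$. At each step one player moves to a best reply, each player being chosen with conditional probability at least $p>0$. Then, from every initial profile, play converges almost surely to a Nash equilibrium.*

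**Proposition 4 -**

*There is a Lipschitz map $F$ of $[-1,1]^4$ into itself, each component of which is strictly increasing in each variable, with the following property. For every $\varepsilon>0$ there is an initial vector from which relaxation in independent uniform order diverges with probability at least $1-\varepsilon$.*

## § III - PROOF OF THE THEOREM

Lemma 1 shows that a bounded trajectory has a vanishing residual. Lemma 3 shows that a vector which cannot be steered quickly to a subsolution lies, after a few updates, below a nearby approximate supersolution. Lemma 4 magnifies the process by the inverse of its residual and combines these two facts to obtain a contraction.

The hypotheses are invariant under $x\mapsto-x$. Each statement therefore has a *dual*, in which subsolutions and supersolutions are exchanged.

**Preliminaries -**

If $y$ is a supersolution, then so is $y^w$, and $y^w\le y$. Moreover $F_+(y)=y$, so $(1.3)_b$ gives:

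(3.1) If $y$ is a supersolution and $x^t\le y$, then $x^{t'}\le y$ for all $t'\ge t$.

With $(1.3)_c$ and the dual statement, this shows that $(x^t)_{t\ge\tau}$ is monotone.

We have $P(F_+(x))\le LP(x)$, and dually. Hence, with $\Lambda=1+(1+L)sL^s$,
$$|x^{t+1}-x^t|\le(\Lambda-1)\,\varrho(x^t),\qquad \varrho(x^{t+1})\le\Lambda\,\varrho(x^t).\tag{3.2}$$

A word of length at most $m$, which may depend on $x^t$, is followed from time $t$ with conditional probability at least $p^m$. Apply the conditional Borel-Cantelli lemma along the residue classes modulo $m$. Almost surely, for every word $w$ and every set $O$ in a countable base of $X$:

(3.3) If $x^t\in O$ infinitely often, then infinitely often $x^t\in O$ and $x^{t+|w|}=(x^t)^w$.

We shall use a version of MATANO's strong order preservation:

(3.4) If $x<y$, there is a word $w$ such that $\tilde x^w\le\tilde y^w$ for all $\tilde x,\tilde y\in X$ close enough to $x,y$.

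Under $(1.2)_a$, let $S=\{j:x_j<y_j\}$. If $S$ is proper, some $i\notin S$ has $F_i(x)<F_i(y)$, and applying $R_i$ to both vectors enlarges $S$. We end with strict inequality in every coordinate, which persists nearby.

Under $(1.2)_b$, fix $j$ with $x_j<y_j$, and update each $i\ne j$ once. At each update the two values of $G_i$ are strictly ordered. They remain so for nearby vectors, so their projections are ordered. This proves (3.4). The argument still works if, for some indices $i$, the inequality $(1.2)_b$ is replaced by the assumption that $F_i$ is constant.

**Lemma 1 -**

*Let $F:X\to X$ be continuous, isotone and satisfy (3.4). Let $(x^t)$ satisfy $(1.3)_a$ and $(1.3)_b$. Almost surely, if $(x^t)$ is bounded, its cluster points are fixed points and no two of them are comparable. In particular $\varrho(x^t)\to0$.*

*Proof.* Take a bounded trajectory satisfying (3.3), and let $\Omega$ be its compact set of cluster points. By (3.3), $R_i\Omega\subset\Omega$ for all $i$. By (3.4), (3.3) and (3.1):

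$(*)$ If $y$ is a supersolution and $x<y$ for some $x\in\Omega$, then $x^t\le y$ for all large $t$.

Let $y$ be a maximal element of $\Omega$. Since $R_iy\in\Omega$ for all $i$, $y$ is a supersolution. Suppose $R_jy<y$ for some $j$. By $(*)$, eventually $x^t\le y$. At some later time $R_j$ is applied, and from then on the trajectory stays below the supersolution $R_jy$. This contradicts $y\in\Omega$. So the maximal elements of $\Omega$ are fixed points. Dually, so are the minimal elements.

If $\Omega$ contains two distinct comparable points, it therefore contains fixed points $z<y$. Choose $b$ with $\sum z_i<b<\sum y_i$, and let
$$\Sigma=\Big\{v\in[z,y]:\ \sum v_i=b\Big\}.$$
For $v\in\Sigma$ we have $F(v)\in[z,y]$. Let $T(v)$ be the point where the broken line $z,\,F(v),\,y$ meets $\Sigma$. The map $T$ is continuous, and $T(v)$ is comparable with $F(v)$. By Brouwer's theorem, some $v\in\Sigma$ is a subsolution or a supersolution. Moreover $z<v<y$.

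If $v$ is a supersolution, $(*)$ gives $x^t\le v$ eventually, which contradicts $y\in\Omega$. If $v$ is a subsolution, the dual of $(*)$ contradicts $z\in\Omega$. So no two points of $\Omega$ are comparable. Every point of $\Omega$ is then maximal, hence fixed. ∎

The existence of $v$ is a finite dimensional form of the trichotomy of DANCER and HESS. The conclusion of the lemma is an analogue of HIRSCH's non-ordering of limit sets.

**Steering towards a subsolution -**

We return to (1.1) and (1.2). Define the *deficit*
$$d(x)=\sum_{i:\;x_i>l_i}\big(x_i-G_i(x)\big)^+ .$$
It vanishes exactly when $x$ is a subsolution. Call $R_i$ *upward* at $x$ if $F_i(x)>x_i$. An upward update increases no term of $d$. Its own term is zero afterwards, because $G_i(R_ix)\ge G_i(x)\ge F_i(x)$.

**Lemma 2 -**

*Put $c=(\alpha/2)^n$. From any $x$, at most $n$ upward updates lead to a vector $x'$ with*
$$d(x')\le\big(d(x)-cP(x)\big)^+,\qquad |x'-x|\le n(1+L)^nP(x).$$

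*Proof.* An upward update moves the vector by at most its current value of $P$, and multiplies $P$ by at most $1+L$. This gives the second inequality.

For the first, we may suppose $P=P(x)>0$. Update a coordinate $j$ with $F_j(x)-x_j=P$.

Under $(1.2)_b$, every other $G_i$ rises by at least $\alpha P$. Each positive term of $d$ then vanishes or drops by at least $\alpha P$, and we are done.

Under $(1.2)_a$ we have $G=F$ and $d(x)=\sum_i(x_i-F_i(x))^+$. Suppose that the coordinates of a set $S$ have been updated upward, once each, and that each has risen by at least $\delta=(\alpha/2)^{|S|-1}P$. Let $y$ be the current vector. If $S$ contains all indices, then $d(y)=0$. Otherwise some $i\notin S$ has $F_i(y)\ge F_i(x)+\alpha\delta$, and there are two cases.

- If $x_i-F_i(x)\ge\alpha\delta/2$, the $i$-th term of $d$ has dropped by at least $\alpha\delta/2\ge cP$. We stop.
- Otherwise $F_i(y)-y_i\ge\alpha\delta/2$. We update $i$, add it to $S$, and continue. ∎

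**Lemma 3 -**

*There is $C_0=C_0(n,L,\alpha)$ with the following property. Let $m\ge1$, and suppose that no word of length at most $n(m+1)$ takes $x$ to a subsolution. Then there are a word $w$ with $|w|\le n$, and a vector $y\ge x^w$, such that*
$$|y-x|\le C_0\,\varrho(x),\qquad P(y)\le C_0\,\varrho(x)/m .$$
*The vector $y$ is obtained from $x^w$ by at most $nm$ updates. The word $w$ is empty if $G(x)\in X$.*

*Proof.* As long as the current vector has an index with $G_i<l_i<x_i$, update that index. This sets the coordinate to $l_i$, so it happens at most $n$ times. Call the resulting word $w$, and put $y^0=x^w$.

Each update multiplies $\varrho$ by at most $1+L$. Hence $|y^0-x|\le n(1+L)^n\varrho(x)$, and
$$d(y^0)=\sum_i\big(y_i^0-F_i(y^0)\big)^+\le n(1+L)^n\varrho(x).$$
Apply Lemma 2 repeatedly, obtaining $y^0\le y^1\le\dots\le y^m$. None of these is a subsolution, so
$$c\sum_{j<m}P(y^j)\le d(y^0).$$
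Take for $y$ a vector $y^j$, $j<m$, with the smallest value of $P$. The bound on $|y-x|$ follows by summing the second inequality of Lemma 2. ∎

**Contraction of the residual -**

**Lemma 4 -**

*There are $\gamma\in(0,1]$, $\delta>0$ and an integer $T$, depending only on $n,L,\alpha,p,s$, such that every random relaxation satisfies at least one of:*

*(I) $\mathbb P(\tau\le T)\ge\delta$;*

*(II) $\mathbb E\,\varrho(x^t)^\gamma\le\frac12\varrho(x^0)^\gamma$ for some $t$ with $1\le t\le T$.*

*Proof.* Choose $\gamma\in(0,1]$ with $\Lambda^{\gamma n}(1-p^n)<1$. Suppose that the lemma is false. For each $k$ there are then $X^k,G^k,F^k$, and a random relaxation $(x^{t,k})_t$, for which (I) and (II) both fail with $T=k$ and $\delta=1/k$.

The initial residual is positive, since otherwise $\tau=0$. The hypotheses are invariant under translations and dilations. So we may suppose $x^{0,k}=0$ and $\varrho^k(0)=1$. By (3.2), $|x^{t,k}|\le\Lambda^t$ and $\varrho^k(x^{t,k})\le\Lambda^t$.

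*The limit map.* Extend $G^k$ and $F^k$ to $\mathbb R^n$ by composing them with $\mathrm{Proj}_{X^k}$. Pass to a subsequence along which:

- the same alternative of (1.2) holds;
- the end points of $X^k$ converge in $[-\infty,\infty]$, defining a closed box $X$;
- $F^k$ converges locally uniformly to an isotone $L$-Lipschitz map $F$ with values in $X$;
- for each $i$, either $G_i^k$ converges locally uniformly, or $G^k_i(0)\to\pm\infty$.

If $G_i^k(0)\to\pm\infty$, then we are in case $(1.2)_b$, and $F_i$ is constant. The other inequalities of (1.2) pass to the limit, as one sees by projecting $x\le y$ onto $X^k$. Hence $F$ satisfies (3.4) on $X$.

*The limit process.* The paths lie in the compact space $\prod_t\{|x|\le\Lambda^t\}$. After a further extraction, Skorokhod's representation lets us suppose that $x^{t,k}\to x^t$ almost surely, for all $t$. Condition $(1.3)_b$ passes to the limit. Condition $(1.3)_a$ is equivalent to
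$$\mathbb E\,\varphi(x^0,\dots,x^t,x^{t+1})\ \ge\ p\;\mathbb E\,\varphi(x^0,\dots,x^t,R_ix^t)$$
for all bounded continuous $\varphi\ge0$, so it passes to the limit too. The failure of (II) gives
$$\mathbb E\,\varrho(x^t)^\gamma\ge\tfrac12\qquad\text{for all }t\ge1.\tag{3.5}$$

*The limit process is bounded.* Fix $t$ and $m$. Let $E_k$ be the event that some word of length at most $n(m+1)$ takes $x^{t,k}$ to a subsolution of $F^k$. For large $k$, the failure of (I) gives $p^{\,n(m+1)}\,\mathbb P(E_k)<1/k$. So, almost surely, $E_k$ fails for infinitely many $k$.

Apply Lemma 3 for those $k$. Let $k\to\infty$ and then $m\to\infty$, along subsequences. We find that almost surely, for every $t$, there are a word $w$ with $|w|\le n$ and an exact supersolution $y$ of $F$ such that
$$y\ge(x^t)^w,\qquad |y|\le(1+C_0)\Lambda^t .$$

Let $\sigma_+$ be the first $t$ for which $x^t$ lies below a supersolution of norm at most $(1+C_0)\Lambda^t$. We have just shown that
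$$\mathbb P(\sigma_+\le t+n\mid x^0,\dots,x^t)\ge p^n .$$
Thus $\mathbb P(\sigma_+>jn)\le(1-p^n)^j$. Define $\sigma_-$ dually, and put $\sigma=\max(\sigma_+,\sigma_-)$. By (3.1) and its dual,
$$\sup_t|x^t|\le(1+C_0)\Lambda^\sigma .$$
By the choice of $\gamma$, $\mathbb E\,\Lambda^{\gamma\sigma}<\infty$.

*Conclusion.* Lemma 1 now gives $\varrho(x^t)\to0$ almost surely. Since $\varrho(x)\le1+(1+L)|x|$, dominated convergence gives $\mathbb E\,\varrho(x^t)^\gamma\to0$. This contradicts (3.5). ∎

**End of the proof -**

Given the past up to a stopping time, the future is almost surely again a random relaxation with the same constants. Define stopping times $t_0=0<t_1<\cdots$, for as long as $t_m<\tau$, by applying Lemma 4 to this conditional law.

- If (I) holds at $t_m$, call stage $m$ of the *first kind*, and put $t_{m+1}=t_m+T$.
- Otherwise call it of the *second kind*, and put $t_{m+1}=t_m+t$, with the least $t$ given by (II).

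Put $Z_m=\varrho(x^{t_m})^\gamma$ if $t_m$ is defined and $t_m<\tau$, and $Z_m=0$ otherwise.

Each stage of the first kind is the last stage with conditional probability at least $\delta$. The expected number of such stages is therefore at most $1/\delta$.

*Proof of (i).* For each $m_0$, the sequence
$$2^mZ_m\,\mathbf 1\{\text{stages } m_0,\dots,m-1\text{ are of the second kind}\},\qquad m\ge m_0,$$
is a nonnegative supermartingale. Hence it is almost surely bounded. On $\{\tau=\infty\}$, almost surely all late stages are of the second kind, so $Z_m=O(2^{-m})$. Since $t_{m+1}-t_m\le T$, (3.2) shows that $\varrho(x^t)$ and $|x^{t+1}-x^t|$ are $O(q^t)$, with $q=2^{-1/(\gamma T)}$. So $x^t$ converges at that rate to a fixed point.

*Proof of (ii).* By (i), a bounded trajectory converges. Its limit is a fixed point by Lemma 1.

*Proof of (iii).* Here $\varrho\le\Delta$, so
$$\mathbb EZ_{m+1}\le\tfrac12\,\mathbb EZ_m+\Delta^\gamma\,\mathbb P(\text{stage $m$ exists and is of the first kind}).$$
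Summing gives $\sum_m\mathbb EZ_m\le2(1+1/\delta)\Delta^\gamma$. By (3.2),
$$\sum_{t<\tau}|x^{t+1}-x^t|\le T\Lambda^{T+1}\Delta^{1-\gamma}\sum_mZ_m .$$
After time $\tau$ the sequence is monotone, so its remaining length is at most $n\Delta$. This proves the first bound. The second follows because $(1.3)_a$ gives $\mathbb E|x^{t+1}-x^t|\ge p\,\mathbb E\varrho(x^t)$. ∎

## § IV - PROOFS OF THE PROPOSITIONS

**Proof of Proposition 1 -**

Let $e$ be an interior fixed point near which $F$ is $C^1$, with $\lambda\ne1$. Near $e$ we have $F=G$. By (1.2), $F'(e)$ is nonnegative and irreducible. Let $\ell$ be a positive left eigenvector for $\lambda$.

We claim that there are $m$ and a neighbourhood $O$ of $e$ such that, from every $x\in O$, some word of length at most $n(m+1)$ leads to a subsolution or a supersolution.

Suppose that $x$ is near $e$ and has no such word. In particular $\varrho(x)>0$. Lemma 3, with $w$ empty, gives $y\ge x$ near $e$ with $P(y)\le C_0\varrho(x)/m$. We must have $cN(y)<nP(y)$, since otherwise the dual of Lemma 2 would lead from $y$ to a supersolution. Hence $\varrho(y)\le C_1\varrho(x)/m$, where $C_1=nC_0/c$. Dually, there is $z\le x$ near $e$ with $\varrho(z)\le C_1\varrho(x)/m$.

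Put $v=y-z\ge0$. Then
$$|F(y)-F(z)-v|\le2C_1\varrho(x)/m,\qquad F(y)-F(z)=F'(e)v+o(|v|)\quad\text{as }x\to e.$$
Multiply by $\ell$ and use $\lambda\ne1$. For $O$ small this gives $|v|\le C_2\varrho(x)/m$, with $C_2$ independent of $m$. But then
$$\varrho(x)\le\varrho(y)+(1+L)|v|\le\big(C_1+(1+L)C_2\big)\varrho(x)/m,$$
which is impossible for large $m$. This proves the claim.

Countably many such neighbourhoods cover all the fixed points under consideration. By the conditional Borel-Cantelli lemma, a trajectory that visits one of them infinitely often has $\tau<\infty$ almost surely.

Finally let $\lambda>1$, and suppose that the $x^t$ are eventually subsolutions increasing to $e$. Put $v=e-x^t\ge0$. Then $F(e)-F(x^t)\le v$, so
$$(\lambda-1)\,\ell\cdot v\le o(|v|).$$
Hence $v=0$ for large $t$. The other case is dual. ∎

**Proof of Proposition 2 -**

The map $\Psi$ is isotone and Lipschitz. If $\mathcal A_i$ decreases with $u_j$ at a positive rate, then $\Psi_i$ increases with $u_j$ at a positive rate. Also, $\Psi_i(u)-u_i$ has the sign of $f_i-\mathcal A_i(u)$.

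Put $H_i(u,x)=\mathrm{Proj}_{[0,\Phi_i(x)]}\Psi_i(u)$ and $F^0(x)=H(x,x)$. The map $H$ is isotone in both arguments and sends $X\times X$ into $X$. The fixed points of $F^0$ solve (1.4).

Let $s=rn$ and $x^t=u^{st}$. Let $x^{[i]}$ be the result of $s-1$ successive updates of coordinate $i$ by $H_i(\cdot,x)$, starting from $x$. Define
$$F_i(x)=H_i(x^{[i]},x).$$
Then $F_i$ is the projection of
$$G_i(x)=\min\big(\Psi_i(x^{[i]}),\Phi_i(x)\big)\ \text{ in cases (a), (b)},\qquad G_i(x)=\Psi_i(x^{[i]})\ \text{ in case (c)}.$$
The map $x\mapsto x^{[i]}$ is isotone and Lipschitz, and leaves $x_j$ unchanged for $j\ne i$. So (1.1) holds, and $(1.2)_b$ holds in cases (b) and (c). In case (a) we have $0\le\Psi\le\bar u$ on $X$. Thus $G(X)\subset X$, and $(1.2)_a$ holds.

The orbit of a nondecreasing scalar map is monotone. Hence $F_i(x)-x_i$ has the same sign as $F_i^0(x)-x_i$, and at least the same modulus. So $F$ and $F^0$ have the same subsolutions and supersolutions. Moreover $F_-\le F^0_-$ and $F^0_+\le F_+$.

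It remains to check Definition 3 for $F$.

- Condition $(1.3)_a$ holds with $p=n^{-s}$, the probability that all $s$ indices equal $i$.
- By induction on $j\le s$, $(F_-^0)^j(x^t)\le u^{st+j}\le(F^0_+)^j(x^t)$. This gives $(1.3)_b$.
- If $x^t$ is a subsolution, induction shows that the next $s$ iterates $u$ increase and satisfy $u\le H(u,x^t)\le F^0(u)$. With its dual, this gives $(1.3)_c$.

The Theorem therefore applies. The intermediate iterates stay within $(\Lambda-1)\varrho(x^t)$ of $x^t$, so (iii) bounds the expected length of the whole sequence $(u^m)$. ∎

**Proof of Proposition 3 -**

Let $\pi_i$ be the projection onto the interval of player $i$. Define $G_i(x)$ as the zero of
$$\xi\mapsto\partial_iU_i\big(\pi_i(\xi),x_{-i}\big)-\big(\xi-\pi_i(\xi)\big).$$
By compactness, this function decreases in $\xi$, and increases in each $x_j$ with $j\ne i$, at rates lying between two positive constants. So $G$ satisfies (1.1) and $(1.2)_b$. The best reply is $\pi_i(G_i(x))$, and the Theorem applies with $s=1$. ∎

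**Proof of Proposition 4 -**

Let $\chi:\mathbb R\to(-1,1)$ be $C^1$, with $\chi'>0$ and $\chi(\xi)=\xi$ for $|\xi|\le\frac12$. Denote the four variables by $a,b,y,z$. Put
$$\eta=(a+b+y+z)^{11},\qquad g(a)=\tfrac14\sin\log|a|,\qquad g(0)=0 .$$
The components of $F$ are obtained by applying $\chi$ to
$$\frac a{\sqrt{1+a^2}}+\eta,\qquad \frac b{\sqrt{1+b^2}}+\eta,$$
$$y+|a|\,(g(a)-y)+2(a+b)+\eta,\qquad z+|a|\,(-g(a)-z)+2(a+b)+\eta .$$
The function $|a|(\pm g(a)-y)$ is $\frac32$-Lipschitz in $a$. So these expressions are Lipschitz, and they are isotone even without $\eta$. The term $\eta$ makes them strictly increasing in each variable.

Start the time count at a large integer $t_0$, with
$$a=-b=2t_0^{-1/2},\qquad y=-z=g(a).$$
Let $N_i(t)$ be $t_0/4$ plus the number of updates of coordinate $i$ during $[t_0,t)$. By Hoeffding's inequality, the event
$$|N_i(t)-t/4|\le t^{2/3}\qquad\text{for all $i$ and all $t\ge t_0$}$$
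has probability tending to 1 as $t_0\to\infty$. On this event we prove by induction that
$$a_t>0>b_t,\qquad |a_t^{-2}-N_1(t)|\le1,\qquad |b_t^{-2}-N_2(t)|\le1,\qquad |\eta_t|\le t^{-11/4},\tag{4.1}$$
and that $\chi$ has so far acted as the identity. This is true at $t_0$. Suppose that it holds before time $t$. All constants below are absolute.

An update of $a$ at a time $u<t$ keeps $a$ positive and adds
$$1+O(|\eta_u|a_u^{-3})=1+O(u^{-5/4})$$
to $a^{-2}$. The errors sum to $O(t_0^{-1/4})$. The same argument applies to $b$. This proves the assertions of (4.1) on $a_t$ and $b_t$. It also shows that, for $u\le t$, both $a_u$ and $-b_u$ equal $2u^{-1/2}(1+O(u^{-1/3}))$.

Put $g_u=g(2u^{-1/2})$. Before $\chi$ is applied, an update of $y$ at time $u$ therefore has the form
$$y\mapsto(1-a_u)\,y+a_u\big(g_u+O(u^{-1/3})\big).$$
Let $t'=\max(t_0,\lfloor t-20t^{2/3}\rfloor)$. The value obtained at time $t$ is a convex combination of $y_{t'}$ and of numbers $g_t+O(t^{-1/3})$.

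- If $t'=t_0$, then $y_{t'}$ is itself such a number.
- Otherwise $y$ has been updated at least $t^{2/3}$ times since $t'$, each time with $a_u\ge t^{-1/2}$. The weight of $y_{t'}$ is then at most $\exp(-t^{1/6})$.

In both cases the value is $g_t+O(t^{-1/3})$, and $\chi$ leaves it unchanged. The same reasoning applies to $z$, so
$$y_t=g_t+O(t^{-1/3}),\qquad z_t=-g_t+O(t^{-1/3}).$$
Thus $|a_t+b_t+y_t+z_t|\le t^{-1/4}$ for large $t_0$, which completes the induction. Since $g_t$ oscillates between $-\frac14$ and $\frac14$, the iterates diverge. ∎

**Remarks -**

- *Randomness is needed.* On $[-1,1]^3$, take $F_i(x)=\tanh(2x_{i+1})$, with indices modulo 3. This map satisfies $(1.2)_a$. If $x_2x_3<0$, each Gauss-Seidel sweep exchanges the signs of $x_2$ and $x_3$, while their moduli tend to a positive limit.

- *Updates of single coordinates are needed.* Following SMALE's idea, take variables $(x,x')\in[-1,1]^{2m}$, put $S=\sum_j(x_j+x_j')$, and let
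$$F_i=\chi\Big(S-\frac{x_i-x'_i}2\Big),\qquad F'_i=\chi\Big(S+\frac{x_i-x'_i}2\Big).$$
This map satisfies $(1.2)_a$. When $x'=-x$ and $|x|\le\frac12$, the simultaneous update of the block $(x_i,x_i')$ only changes its sign. Choosing these blocks at random therefore gives no convergence unless $x=0$.

- *Irreducibility alone is not enough when a projection acts.* Take the map of Proposition 4 and add a variable $\xi\in[0,1]$. Put $G_i=F_i(x)+\xi$ for $i\le4$, and $G_5=\sum_{i\le4}x_i-5$. The inequality of $(1.2)_a$ holds with $\alpha=1$. But the projection keeps $\xi$ at 0, and the divergence remains.

- *Unstable limits.* Suppose that every step is a single update and that each $F_i$ is strictly increasing in $x_i$. An update that moves a coordinate then leaves a nonzero residual in that coordinate. So the case $\lambda>1$ of Proposition 1 has probability zero unless $x^0$ is already a fixed point.

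- *Scope.* The constants $C$ and $q$ come from compactness and are not explicit. The limit is random in general, and need not be the maximal solution. The impulse control obstacle, a fixed cost plus a minimum of coordinates, does not satisfy the coupling conditions of Proposition 2.
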